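\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{assumption}[proposition]{Assumption}
\numberwithin{equation}{section}

\newcommand\M{\mathcal{M}}
\newcommand\D{\mathcal{D}}
\newcommand\N{\mathcal{N}}
\newcommand\F{\mathcal{F}}
\newcommand\eps{\varepsilon}
\newcommand\tol{\mathrm{tol}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}

\begin{document}

\title[Global convergence of momentum-based saddle dynamics]
{Global convergence and sharp iteration bounds for the discrete
momentum-based constrained saddle dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

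\begin{abstract}
Du and Shi proved that the discrete momentum-based constrained saddle dynamics
converge at an accelerated rate from a sufficiently small neighborhood of a
strict saddle point. We remove the smallness requirement. Suppose that, on a
component of $\{|\grad f|<G\}$ in a complete Riemannian manifold, the Hessian is
$M$-Lipschitz and its eigenvalues have modulus in $[\mu,L]$. Put $\kappa=L/\mu$
and $\Lambda=MG/\mu^2$, which may be arbitrarily large. With an explicit choice
of step sizes and momenta, the scheme reaches a gradient tolerance $\tol$ in
$O(\Lambda+\sqrt{\kappa\Lambda}+\sqrt\kappa\log(G/\tol))$ iterations from every
point of the component with $|\grad f|\le G/2$. The implied constant is
absolute, and $O(1+\Lambda)$ eigenspace computations suffice in total. With one
Euler step for the eigenvectors per iteration, the count is
$O(\kappa\Lambda+\sqrt\kappa\log(G/\tol))$. Our damping condition is sharp up to
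a constant: with less damping, the scheme diverges on a function whose Hessian
has index one everywhere. The cost $\Lambda+\sqrt{\kappa\Lambda}$ of the global
phase is optimal among all constant parameters, and among all momentum sequences
with a fixed stable step size and displacements at most $\mu/M$.
\end{abstract}

\maketitle

\section{Introduction}

Transition states and excited states of a constrained system are saddle points
of an energy $f$ on a manifold. The constrained saddle dynamics (CSD)
\cite{ZD,YHZ} search for a saddle point of index $k$ by reversing the gradient
flow along $k$ unstable directions of the Hessian. Adding a heavy-ball term
\cite{Polyak} gives the momentum-based constrained saddle dynamics (MCSD) of Du
and Shi \cite{DS}. If the Hessian has condition number $\kappa=L/\mu$, they prove
that the discrete MCSD with exact eigenvectors converge locally at the rate
$1-1/(1+\sqrt\kappa)$ \cite[Proposition 4.12]{DS}. They also prove that local
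convergence persists with one eigenvector update per iteration
\cite[Proposition 5.5]{DS}. Both proofs linearize at the saddle point. Global
convergence and adaptive step sizes are left there as open directions.

The related convergence results are also local. They cover the discrete
Euclidean dynamics without and with momentum \cite{LZCZ,LZZ}, general embedded
submanifolds \cite{HG}, and critical manifolds \cite{LYZZ}. Shi, Zhang, Zheng and
Zhu \cite{SZZZ} give explicit balls of attraction for the continuous Euclidean
dynamics, with and without momentum. Their radii are limited by a multiple of
$1/M$, where $M$ is the Lipschitz constant of the Hessian. The closest nonlocal
result we know is due to Levitt and Ortner \cite{LO}. They use the gradient norm
as a Lyapunov function to show that the continuous Euclidean index-1 dynamics,
without momentum, converge on any bounded component of a sublevel set of
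$|\nabla f|$ on which the Hessian is nonsingular with index one. They also show
that such dynamics can cycle on general landscapes, so some restriction on the
region is unavoidable.

In this paper we prove accelerated convergence of the discrete MCSD on regions
of this kind, for every index and on every complete manifold. This is what we
mean by global convergence. If the Hessian bounds hold on the whole manifold,
every initial point is covered. The size of a region $\{|\grad f|<G\}$ is
measured by $\Lambda=MG/\mu^2$. A perturbation argument at the saddle point
corresponds to bounded $\Lambda$, whereas here $\Lambda$ is arbitrary. There are
three results.

The first concerns the scheme of \cite{DS} with step size $h\le1/L$ and momentum
$\gamma$. It converges from every point of the region with $|\grad f|\le G/2$
provided that
\begin{equation}\label{eq:law}
(1-\gamma)^2\ge h\mu\max\{1,2000\Lambda\}
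\end{equation}
(Proposition \ref{prop:global}). Lowering the damping as the gradient decreases
gives $|\grad f|\le\tol$ after
\begin{equation}\label{eq:count}
O\Big(\Lambda+\sqrt{\kappa\Lambda}+\sqrt\kappa\,\log\frac G\tol\Big)
\end{equation}
iterations (Proposition \ref{prop:staged}). The constant does not depend on the
dimension, the index, the curvature or the injectivity radius.

The second result dispenses with exact eigenvectors. One Euler update per
iteration gives the count $O(\kappa\Lambda+\sqrt\kappa\log(G/\tol))$.
Alternatively, \eqref{eq:count} holds with only $O(1+\Lambda)$ eigenspace
computations, however small the tolerance (Proposition \ref{prop:onestep}).

The third result is that the first one is sharp for large $\kappa$ and $\Lambda$.
If $(1-\gamma)^2$ is below a small multiple of $h\mu\Lambda$, the iterates can
escape to infinity although the Hessian bounds hold everywhere (Proposition
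\ref{prop:diverge}). In particular, no parameters depending only on $\mu,L,M$
are globally convergent. The cost $\Lambda+\sqrt{\kappa\Lambda}$ cannot be
lowered by other constant parameters (Corollary \ref{cor:constant}). For a fixed
step size $h\le4/L$ and displacements at most $\mu/M$, it cannot be lowered by
any sequence of momenta, adaptive restarts included (Proposition
\ref{prop:anymomentum}).

Several ingredients have precedents. The use of the gradient norm and its
sublevel sets comes from \cite{LO}. A global phase of $O(\Lambda)$ steps is
familiar from damped Newton and Gauss--Newton methods \cite{Nes,PT}, where each
step solves a linear system or a regularized subproblem. Our Lyapunov function
adds a cross term to the modified energy of the leapfrog scheme \cite{HLW}; see
\cite{Verlet} for such energies in heavy-ball minimization. Failures of the
heavy-ball method on convex functions are constructed in \cite{LRP,GTD}. In the
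convex case a small step size restores convergence from every point, so the
obstruction found here is of a different kind.

Section \ref{sec:setting} fixes the setting. Section \ref{sec:global} proves
global convergence, and Section \ref{sec:onestep} treats the eigenvector
updates. Section \ref{sec:sharp} contains the lower bounds, and Section
\ref{sec:conclusion} discusses what remains open.

\section{Saddle regions on manifolds and the discrete dynamics}
\label{sec:setting}

Let $f$ be a smooth function on a complete finite-dimensional Riemannian
manifold $\M$. The regular constraint sets in $\mathbb R^d$ considered in
\cite{DS} are closed, hence complete. Write $g=\grad f$ and $H=\Hess f$. We use
$|\cdot|$ for the norm of a vector and $\|\cdot\|$ for the operator norm. For an
invertible symmetric operator $H$ put
\[
A=(H^2)^{1/2},\qquad S=\sign H=HA^{-1},\qquad |v|_A^2=\ip v{Av}.
\]
Thus $S=I-2\sum_{i\le k}v_iv_i^\top$ for orthonormal unstable eigenvectors
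$v_i$. A \emph{reflection} is a symmetric orthogonal operator.

\begin{assumption}[Strict saddle region]\label{ass}
There are $G,M>0$, $L\ge\mu>0$ and a connected component $\Omega$ of
$\{x\in\M:|g(x)|<G\}$ such that, at every point of $\Omega$, the Hessian has $k$
eigenvalues in $[-L,-\mu]$ and all others in $[\mu,L]$, and its covariant
derivative satisfies $\|\nabla_vH\|\le M|v|$. We set $\kappa=L/\mu$ and
$\Lambda=MG/\mu^2$.
\end{assumption}

The strict saddle assumption \cite[Assumption 4.2]{DS} implies Assumption
\ref{ass} for small $G$. If the bounds on $H$ hold on all of $\M$, then $G$ is
arbitrary. Note that $\{x\in\Omega:|g(x)|\le G'\}$ is closed in $\M$ whenever
$G'<G$.

As in \cite[Section 4.2]{DS}, the discrete MCSD are
\begin{equation}\label{eq:scheme}
s_n=\gamma r_n-hR_ng_n,\qquad x_{n+1}=\exp_{x_n}(s_n),\qquad
r_{n+1}=P_ns_n,\qquad r_0=0.
\end{equation}
Here $P_n$ is parallel transport along $t\mapsto\exp_{x_n}(ts_n)$, $R_n$ is a
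reflection of $T_{x_n}\M$, and $g_n,H_n,A_n,S_n$ are evaluated at $x_n$. Exact
eigenvectors correspond to $R_n=S_n$.

We identify the tangent spaces along a geodesic $c(t)=\exp_x(ts)$ by parallel
transport. As long as $c$ stays in $\Omega$, integration gives
\begin{equation}\label{eq:taylor}
\|H(c(t))-H(x)\|\le Mt|s|,\qquad
|g(c(t))-g(x)-tH(x)s|\le\tfrac12Mt^2|s|^2 .
\end{equation}
Tangent vectors will only be compared along the path of the iteration. This is
why no curvature bound is needed.

The first lemma is the argument of \cite{LO} in the present setting.

\begin{lemma}[The saddle point of the region]\label{lem:unique}
Under Assumption \ref{ass}, $\Omega$ contains exactly one critical point $x^*$.
It has index $k$, and $d(x,x^*)\le|g(x)|/\mu$ for all $x\in\Omega$.
\end{lemma}

\begin{proof}
By the spectral gap, $S$ is smooth on $\Omega$. Along $\dot x=-Sg$ we have
$\frac d{dt}|g|^2=-2|g|_A^2\le-2\mu|g|^2$. The trajectory from $x$ therefore has
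length at most $|g(x)|/\mu$. By completeness it stays in a compact subset of
$\Omega$ and converges to a critical point. Critical points in $\Omega$ are
isolated, so by the length bound each attracts a neighborhood of itself. Their
basins are open and partition the connected set $\Omega$, so there is only one.
\end{proof}

The next lemma controls $S$ and $A$ with no loss in $\kappa$ or $k$. It uses two
standard facts \cite[Chapters V and VII]{Bhatia}: the square root is operator
monotone, and a Sylvester equation with positive definite coefficients has an
integral solution formula.

\begin{lemma}[Perturbation of the reflection operator]\label{lem:matrix}
Let $H,H'$ be symmetric with $A\succeq\mu I$, $A'\succeq\mu'I\succ0$ and
$\|H'-H\|\le\delta$. Then
\[
\|A^{1/2}(S'-S)\|\le\delta/\sqrt{\mu'},\qquad A'\preceq(1+\delta/\mu)A .
\]
\end{lemma}

\begin{proof}
Let $Y=(H'-H)-S(H'-H)S'$, so that $\|Y\|\le2\delta$. Since $A=SH$ and $A'=H'S'$,
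we have $A(S'-S)+(S'-S)A'=Y$. Hence $S'-S=\int_0^\infty e^{-tA}Ye^{-tA'}dt$. For
unit vectors $u,v$,
\[
|\ip u{A^{1/2}(S'-S)v}|\le2\delta
\Big(\int_0^\infty|A^{1/2}e^{-tA}u|^2dt\Big)^{1/2}
\Big(\int_0^\infty|e^{-tA'}v|^2dt\Big)^{1/2}\le\frac\delta{\sqrt{\mu'}} .
\]
Also $|H'v|\le(1+\delta/\mu)|Hv|$ for all $v$, that is,
$H'^2\preceq(1+\delta/\mu)^2H^2$. Taking square roots gives the second claim.
\end{proof}

\section{Global convergence of the discrete momentum-based dynamics}
\label{sec:global}

The continuous dynamics $\dot x=r$, $\frac D{dt}r=-\gamma_1r-Sg$ explain
condition \eqref{eq:law}. Since $AS=H$, Lemma \ref{lem:matrix} gives
\[
\frac d{dt}\big(|g|^2+|r|_A^2\big)\le-\big(2\gamma_1-M|r|/\mu\big)|r|_A^2 .
\]
Starting from rest we have $|r|\le G/\gamma_1$, so this energy decreases when
$\gamma_1^2\ge\mu\Lambda$. What matters is the speed, and not the distance to
$x^*$. We now construct a discrete energy with the same property.

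\subsection{A discrete energy}

Write $\eps=1-\gamma$ and $\bar\gamma=(1+\gamma)/2$. We call $h>0$ and
$\gamma\in[0,1)$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
h\mu\le\eps^2,\qquad h(L+\mu)\le2(1+\gamma),
\end{equation}
and we then set
\[
\chi=\min\Big\{\frac12,\ 1-\frac{hL}{2(1+\gamma)}\Big\}>0,\qquad
T=\frac\eps{h\mu}\ge\frac1\eps\ge1 .
\]
If $h\le1/L$, the second condition in \eqref{eq:admissible} holds and
$\chi=1/2$. For symmetric $H$ with $\mu I\preceq A\preceq LI$ define
\begin{gather*}
B=\frac\mu{2\eps}I+\frac\eps8A,\qquad
K=\frac{\bar\gamma}hA+\frac\eps{2h}B-\frac12AB,\\
V_H(g,r)=|g|^2-\ip{Sg}{(A-B)r}+\ip r{Kr}.
\end{gather*}
In the next two lemmas, $(h,\gamma)$ is admissible, $H$ is such an operator, and
$g,r$ are arbitrary vectors.

\begin{lemma}[Dissipation for a frozen Hessian]\label{lem:frozen}
Let $s^\circ=\gamma r-hSg$ and
\[
\D=V_H(g,r)-V_H(g+Hs^\circ,s^\circ),\qquad
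\N=\frac\eps h\big(|r|_A^2+|s^\circ|_A^2\big)+\frac{h\mu}\eps|g|^2 .
\]
Then $\chi|g|^2\le V_H(g,r)\le11T\D$ and $\D\ge\chi\N/8$.
\end{lemma}

\begin{proof}
All quantities split over an eigenbasis of $H$, so we may assume that they are
scalars. Write $\lambda,\beta,p$ for $A,B,Sg$, and put
\[
a=\frac{\bar\gamma}h-\frac\lambda4,\qquad b=\frac\eps{2h}-\frac\beta4,\qquad
u=s^\circ+r,\qquad w=s^\circ-r .
\]
From \eqref{eq:admissible} and $\lambda/4\le(1-\chi)\bar\gamma/h$ we obtain
\begin{equation}\label{eq:ranges}
\begin{gathered}
\mu\le\lambda\le\frac4h,\qquad \frac\mu{2\eps}\le\beta\le\frac\eps h,\qquad
\frac\beta4\le\frac\eps{4h}\le b\le\frac\eps{2h},\\
\max\Big\{\frac\mu4,\ \frac\chi{2h},\ \frac\chi{1-\chi}\frac\lambda4\Big\}
\le a\le\frac1h .
\end{gathered}
\end{equation}
With $z=(\lambda-\beta)r/2$, completing the square gives
\begin{equation}\label{eq:square}
V_H(g,r)=(p-z)^2+(\lambda a+\beta b)r^2
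\ge(p-z)^2+\frac\chi{1-\chi}z^2\ge\chi p^2 .
\end{equation}
For every $s$,
\begin{equation}\label{eq:next}
V_H(g+Hs,s)=p^2+(\lambda+\beta)ps+(K+\lambda\beta)s^2 .
\end{equation}
Since $-hp=\bar\gamma w+\eps u/2$, it follows that
\[
\D=-p(\lambda u+\beta w)
-\Big(\frac{\bar\gamma\lambda}h+\frac{\eps\beta}{2h}\Big)uw
-\frac{\lambda\beta}4(u^2+w^2)=\lambda b\,u^2+\beta a\,w^2 .
\]
The bound $h^2p^2\le2w^2+\eps^2u^2/2$ gives
$\N\le\eps\lambda u^2/h+4\beta w^2/h$. By \eqref{eq:ranges}, this is at most
$8\D/\chi$.

Finally, $p-z=-(b+\lambda/4)u-(a+\beta/4)w$ and $r^2\le(u^2+w^2)/2$. The
identity in \eqref{eq:square} then gives
$V_H(g,r)\le c_u\lambda bu^2+c_w\beta aw^2$, where
\begin{align*}
c_u&=\frac{2b}\lambda+1+\frac\lambda{8b}+\frac a{2b}+\frac\beta{2\lambda}
\le T+1+\frac2\eps+\frac2\eps+\frac T2,\\
c_w&=\frac{2a}\beta+1+\frac\beta{8a}+\frac\lambda{2\beta}+\frac b{2a}
\le4T+1+\frac T2+4T+T .
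\end{align*}
Both are at most $11T$.
\end{proof}

\begin{lemma}[Dissipation for a moving Hessian]\label{lem:moving}
Put $\theta=\chi/200$ and $\omega=\chi/1000$. Let $H'$ be symmetric with
$\mu I\preceq A'\preceq LI$, and let $s=\gamma r-hRg$ and $g'=g+Hs+\xi$, where
\[
\|A^{1/2}(R-S)\|\le\theta\sqrt\mu,\qquad \|H'-H\|\le\omega\eps\mu,\qquad
|\xi|\le\tfrac12\omega\eps\mu|s| .
\]
Then $V_{H'}(g',s)\le\big(1-\frac1{22T}\big)V_H(g,r)$.
\end{lemma}

\begin{proof}
Let $X=(h\N/\eps)^{1/2}$ and $Z=\eps X/(h\sqrt\mu)$. Then
$\N=\eps X^2/h=\sqrt\mu XZ$ and $X/\sqrt h\le Z$. With $e=s-s^\circ$, the
definition of $\N$ and the identity $hSg=\gamma r-s^\circ$ give
\[
|r|_A,\ |s^\circ|_A\le X,\qquad |g|\le Z,\qquad |Sg|_A\le2X/h,\qquad
|e|_A\le\theta\eps X .
\]
Hence $|s|_A\le2X$ and $|s|\le2X/\sqrt\mu$. Using \eqref{eq:ranges},
\[
|Hs|\le4Z,\qquad |Bs|\le2Z,\qquad |\xi|\le\omega\eps\sqrt\mu X\le Z,\qquad
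|g'|\le6Z .
\]
We pass from $V_H(g+Hs^\circ,s^\circ)$ to $V_{H'}(g',s)$ in three steps.

\smallskip\noindent\textbf{(i) Replacing $s^\circ$ by $s$.}
We have $0\preceq K+AB\preceq\frac3{2h}A$, because
$\bar\gamma+\frac\eps2+\frac14+\frac{\eps^2}{16}\le\frac32$. Also
$A+B=(1+\frac\eps8)A+\frac\mu{2\eps}I$. By \eqref{eq:next}, the change is
\[
\ip{Sg}{(A+B)e}+\ip{2s^\circ+e}{(K+AB)e}
\le\Big(\frac94+\frac12+\frac32(2+\theta)\Big)\theta\N\le6\theta\N .
\]

\noindent\textbf{(ii) Adding $\xi$ to the gradient.}
The change is
\[
\ip\xi{2g+Hs+SBs+\xi}\le9Z|\xi|\le9\omega\N .
\]

\noindent\textbf{(iii) Replacing $H$ by $H'$.}
With $k_1=\frac{\bar\gamma}h+\frac{\eps^2}{16h}-\frac\mu{4\eps}\in(0,1/h]$,
\[
V_H(g',s)=|g'|^2-\Big(1-\frac\eps8\Big)\ip{g'}{Hs}+\frac\mu{2\eps}\ip{g'}{Ss}
+\frac\mu{4h}|s|^2+k_1|s|_A^2-\frac\eps{16}|Hs|^2 .
\]
Lemma \ref{lem:matrix} gives $\|S'-S\|\le\omega\eps$ and
$A'\preceq(1+\omega\eps)A$. The change is therefore at most
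\[
\frac32\omega\mu|g'||s|+\frac{\omega\eps}h|s|_A^2+\frac18\omega\mu|Hs||s|
\le(18+4+1)\omega\N .
\]

The three changes add up to at most $(6\theta+32\omega)\N\le\chi\N/16\le\D/2$.
Thus $V_{H'}(g',s)\le V_H(g,r)-\D/2$, and Lemma \ref{lem:frozen} gives the
claim.
\end{proof}

\subsection{Convergence and iteration bounds}

\begin{proposition}[Global convergence with constant parameters]
\label{prop:global}
Let Assumption \ref{ass} hold, and let $(h,\gamma)$ be admissible with
\begin{equation}\label{eq:damping}
h\mu\Lambda\le\frac\chi{1000}(1-\gamma)^2 .
\end{equation}
Suppose that, whenever $x_n\in\Omega$, the reflection $R_n$ satisfies
\begin{equation}\label{eq:accuracy}
\|A_n^{1/2}(R_n-S_n)\|\le\chi\sqrt\mu/200 ,
\end{equation}
as it does for exact eigenvectors. Then for every $x_0\in\Omega$ with
$|g_0|\le\sqrt{\chi/2}\,G$, all geodesic steps of \eqref{eq:scheme} lie in
$\Omega$, $|s_n|\le G/(\mu T)$, and
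\[
\mu\,d(x_n,x^*)\le|g_n|\le\chi^{-1/2}
\Big(1-\frac{h\mu}{22(1-\gamma)}\Big)^{n/2}|g_0|,\qquad n\ge0 .
\]
\end{proposition}

\begin{proof}
Put $V_n=V_{H_n}(g_n,r_n)$, so $V_0=|g_0|^2\le\chi G^2/2$. Suppose that
$x_j\in\Omega$ and $V_j\le(1-\frac1{22T})^jV_0$ for all $j\le n$. From
$|s_j|\le\gamma|r_j|+hG$ and \eqref{eq:damping} we get
\[
|s_n|\le\frac{hG}\eps=\frac G{\mu T},\qquad M|s_n|\le\omega\eps\mu,\qquad
M|s_n|^2\le\omega h\mu G\le\omega G .
\]
Lemma \ref{lem:moving} with $H'=H_n$ and $\xi=0$ gives
$V_{H_n}(g_n+H_ns_n,s_n)\le V_0$. By Lemma \ref{lem:frozen}, both $g_n$ and
$g_n+H_ns_n$ have norm at most $G/\sqrt2$. So does $g_n+tH_ns_n$ for
$t\in[0,1]$. By \eqref{eq:taylor}, the gradient norm along the $n$th geodesic
step is at most $(2^{-1/2}+\omega/2)G<G$ as long as the geodesic stays in
$\Omega$. Hence it cannot leave $\Omega$.

Now \eqref{eq:taylor} at $t=1$ shows that Lemma \ref{lem:moving} applies with
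$H'=P_n^{-1}H_{n+1}P_n$ and $g'=P_n^{-1}g_{n+1}$. Since $P_n$ is an isometry,
$V_{n+1}\le(1-\frac1{22T})V_n$. This closes the induction. The error bound
follows from Lemmas \ref{lem:unique} and \ref{lem:frozen}.
\end{proof}

Condition \eqref{eq:damping} relaxes as the gradient decreases, so we run the
scheme in stages $j=0,1,\dots$. Let $G_j=2^{-j}G$ and $\Lambda_j=2^{-j}\Lambda$,
and choose
\begin{equation}\label{eq:Tj}
T_j\ge\max\big\{\sqrt\kappa,\ \sqrt{2000\kappa\Lambda_j},\ 2000\Lambda_j\big\}.
\end{equation}
Stage $j$ resets the momentum to zero and runs \eqref{eq:scheme} with
\begin{equation}\label{eq:stage}
h_j=\frac1{\max\{L,\mu T_j\}},\qquad \gamma_j=1-h_j\mu T_j
\end{equation}
until $|g|\le G_j/4$.

\begin{proposition}[Global accelerated convergence]\label{prop:staged}
Let Assumption \ref{ass} hold, let $x_0\in\Omega$ with $|g_0|\le G/2$, and let
the reflections satisfy \eqref{eq:accuracy} with $\chi=1/2$. Then stage $j$ has
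at most $47T_j$ iterations, the whole path lies in $\Omega$ and has length at
most $94G/\mu$, and the iterates converge to $x^*$. If equality holds in
\eqref{eq:Tj} and $0<\tol\le G/2$, an iterate with
$\mu\,d(x_n,x^*)\le|g_n|\le\tol$ is reached within
\[
C\Big(\Lambda+\sqrt{\kappa\Lambda}+\sqrt\kappa\,\log\frac G\tol\Big)
\]
iterations, where $C$ is an absolute constant.
\end{proposition}

\begin{proof}
We have $h_j\le1/L$, $\gamma_j\in[0,1)$, and
\[
\frac{(1-\gamma_j)^2}{h_j\mu}=\min\Big\{T_j,\frac{T_j^2}\kappa\Big\}
\ge\max\{1,2000\Lambda_j\}.
\]
So the parameters are admissible with $\chi=1/2$ and $T=T_j$, and
\eqref{eq:damping} holds with $\Lambda_j$. By induction, stage $j$ starts at a
point of $\Omega$ with $|g|\le G_j/2$. The component of $\{|g|<G_j\}$ through
that point lies in $\Omega$, and Proposition \ref{prop:global} applies on it. The
stage ends after at most $\lceil22T_j\ln8\rceil\le47T_j$ iterations, and its path
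has length at most $47G_j/\mu$. At most $\log_2(G/\tol)$ stages are needed.
Summing the geometric series in $G_j$, $\Lambda_j$ and $\sqrt{\Lambda_j}$
finishes the proof.
\end{proof}

\begin{remark}
The tail rate of \cite{DS} can be retained. Polyak's parameters
$h=4/(\sqrt L+\sqrt\mu)^2$ and $\sqrt\gamma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$,
which are used there, are admissible with $T=\sqrt\kappa$ and
$\chi=1/(\kappa+1)$. By Proposition \ref{prop:global}, one may restart with them
as soon as $|g|\le\sqrt{\chi/2}\,\min\{G,\chi\mu^2/(1000M)\}$. With exact
eigenvectors, the iteration near $x^*$ is then a linear map of spectral radius
$\sqrt\gamma$ plus a quadratic remainder \cite[Lemmas 4.9 and 4.10]{DS}. Hence
$\limsup_nd(x_n,x^*)^{1/n}\le(\sqrt\kappa-1)/(\sqrt\kappa+1)$.
\end{remark}

\section{Global convergence without exact eigenvectors}\label{sec:onestep}

The one-step eigenvector update of \cite[Section 5.2]{DS} is
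\begin{equation}\label{eq:euler}
\hat R_n=\sign\big(R_n+\tau(H_n-R_nH_nR_n)\big),\qquad
R_{n+1}=P_n\hat R_nP_n^{-1}.
\end{equation}
It needs $k$ Hessian--vector products. We give it its own step size
$\tau=1/(2L)$. For a reflection $R$ and a symmetric $H$, let
\[
E=\tfrac12(H-RHR),\qquad W=\tfrac12(RH+HR).
\]
We call $R$ \emph{$\eta$-accurate} for $H$ if $\|E\|\le\eta$ and $W\succ0$. The
exact reflection is $0$-accurate. Put $\eta_0=\mu/500$.

\begin{lemma}[Tracking the reflection operator]\label{lem:track}
Let $\mu I\preceq A\preceq LI$, and let $R$ be $\eta$-accurate for $H$ with
$\eta\le\eta_0$. Then:
\begin{enumerate}
\item[(a)] $\|A^{1/2}(R-S)\|\le\sqrt\mu/400$;
\item[(b)] $R$ is $(\eta+\delta)$-accurate for every symmetric $H'$ with
$\|H'-H\|\le\delta\le\mu/2$;
\item[(c)] $\hat R=\sign(R+2\tau E)$ is $(1-\tau\mu)\eta$-accurate for $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
The operator $R$ commutes with $W$ and anticommutes with $E$, and $H-E=RW$. So
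$H-E$ has sign $R$ and absolute value $W$, and
$(\mu-\eta)I\preceq W\preceq LI$. Lemma \ref{lem:matrix} with $H'=H-E$ bounds
the norm in (a) by $\eta/\sqrt{\mu-\eta}\le\sqrt\mu/400$. In (b), both $E$ and
$W$ change by at most $\delta$.

For (c), note that $2\|E\|$ is the norm of the commutator $[R,H]=2RE$. For
$\bar R=R+2\tau E$ we compute
\[
[\bar R,H]=2R\big((\tfrac12I-\tau W)E+E(\tfrac12I-\tau W)\big).
\]
Since $\tau W\preceq\frac12I$, this has norm at most
$2(1-2\tau(\mu-\eta))\eta$. Moreover $\bar R^2=I+4\tau^2E^2$, so
$\|\hat R-\bar R\|\le2\tau^2\eta^2$. Therefore
\[
\tfrac12\|[\hat R,H]\|\le(1-2\tau(\mu-\eta))\eta+2L\tau^2\eta^2
=(1-2\tau\mu+3\tau\eta)\eta\le(1-\tau\mu)\eta .
\]
Finally $\|\hat R-R\|\le3\tau\eta$, so $W$ changes by at most
$3\eta/2<\mu-\eta$ and stays positive definite.
\end{proof}

The proof also shows that $R$ and $\bar R$ have $k$ negative eigenvalues if $H$
does. Thus the sign in \eqref{eq:euler} agrees with the orthogonalization step
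of \cite{DS}.

\begin{proposition}[Global convergence with inexact eigenvectors]
\label{prop:onestep}
Let Assumption \ref{ass} hold, let $x_0\in\Omega$ with $|g_0|\le G/2$, and let
$0<\tol\le G/2$. Run the stages \eqref{eq:stage}, carrying the reflection from
each stage to the next.
\begin{enumerate}
\item[(a)] Let $R_0$ be $\eta_0$-accurate for $H_0$, update it by
\eqref{eq:euler}, and take $T_j=\sqrt\kappa+2000\kappa\Lambda_j$. Then the
iterates converge to $x^*$ and reach $|g_n|\le\tol$ within
$O(\kappa\Lambda+\sqrt\kappa\log(G/\tol))$ iterations.
\item[(b)] Take equality in \eqref{eq:Tj} and $R_0=S_0$. Compute $R_n=S_n$ if
the path since the last such computation is longer than $\eta_0/M$, and otherwise
set $R_n=P_{n-1}R_{n-1}P_{n-1}^{-1}$. Then all conclusions of Proposition
\ref{prop:staged} hold, and the entire run uses at most $1+47000\Lambda$
eigenspace computations.
\end{enumerate}
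\end{proposition}

\begin{proof}
In the proof of Proposition \ref{prop:global}, step $n$ uses
\eqref{eq:accuracy} only for $R_0,\dots,R_n$. We may therefore add to that
induction the claim that $R_n$ is $\eta_0$-accurate for $H_n$. By Lemma
\ref{lem:track}(a), this claim implies \eqref{eq:accuracy} with $\chi=1/2$.

In case (a), the numbers $T_j$ satisfy \eqref{eq:Tj}. In stage $j$ we have
\[
M|s_n|\le\mu\Lambda_j/T_j\le\mu/(2000\kappa)\le\tau\mu\eta_0 .
\]
By \eqref{eq:taylor} and Lemma \ref{lem:track}(b),(c), the reflection $R_{n+1}$
has accuracy $(1-\tau\mu)\eta_0+M|s_n|\le\eta_0$. Summing $47T_j$ over the
stages gives the count.

In case (b), the Hessian, transported along the path, has changed by at most
$\eta_0$ since the last computation. So Lemma \ref{lem:track}(b) gives the claim.
The number of computations after the first is at most
$(94G/\mu)/(\eta_0/M)=47000\Lambda$.
\end{proof}

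\section{Sharpness of the damping condition and of the iteration bound}
\label{sec:sharp}

In this section $\M=\mathbb R^2$, $x=(t,y)$, and $R_n=S_n$. Let
$\F=\F(\mu,L,M)$ be the class of smooth functions that satisfy the Hessian bounds
of Assumption \ref{ass} with $k=1$ on the whole plane. Adding terms
$\pm\mu z_i^2/2$ in further variables extends all examples to every index
$1\le k<d$ in $\mathbb R^d$. Put
\[
\Lambda_*=M|g_0|/\mu^2 .
\]
For $\Lambda_*\ge1$, the first stage in Proposition \ref{prop:staged}, with
$G=2|g_0|$, halves the gradient in $O(\Lambda_*+\sqrt{\kappa\Lambda_*})$
iterations. It uses constant parameters with $h\le1/L$, and its displacements
satisfy $|s_n|\le\mu/M$. It thus belongs to both classes of schemes bounded
below.

The rescaling $f\mapsto ab^2f(\cdot/b)$, $h\mapsto h/a$ with $a,b>0$ maps orbits
to orbits and preserves $\kappa$, $\Lambda_*$, $h\mu$ and $M|s_n|/\mu$. Each
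statement therefore needs to be proved for only one pair $(\mu,M)$. Both examples
use
\[
H_0=\begin{pmatrix}-100&1\\1&0\end{pmatrix},\qquad
S_+=\sign\begin{pmatrix}100&1\\1&0\end{pmatrix}
=\frac1{\sqrt{2501}}\begin{pmatrix}50&1\\1&-50\end{pmatrix};
\]
from now on $H_0$ denotes this fixed matrix. The gradient will stay within a
bounded distance of $H_0x$, while the reflection is close to $S_+$ outside thin
layers. An orbit with too much inertia crosses the layers and mostly responds to
$S_+$.

\subsection{Constant parameters}

\begin{proposition}[Divergence under insufficient damping]\label{prop:diverge}
There is an absolute constant $C_0$ with the following property. Let
$\kappa,\Lambda_*\ge C_0$, $h>0$ and $\gamma\in[0,1)$ satisfy
\[
h\mu\Lambda_*\ge C_0(1-\gamma)^2 .
\]
Then there are $f\in\F$ and $x_0$ with $M|g_0|/\mu^2=\Lambda_*$ such that
$|g_n|>|g_0|/2$ for all $n$ and $|x_n|\to\infty$.
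\end{proposition}

\begin{proof}
We take $x_0=(t_0,0)$ and $f=ty-50t^2+\int_0^t\zeta$, so that
\[
g=(y-100t+\zeta(t),\,t),\qquad
H=\begin{pmatrix}\zeta'(t)-100&1\\1&0\end{pmatrix}.
\]
Fix three smooth functions. The function $\zeta_0$ is $200$-periodic and equals
$200t$ on $[0,199]$. The function $\phi$ equals $1$ on $(-\infty,\frac14]$ and
$0$ on $[\frac12,\infty)$. The function $\psi$ is supported in
$(-\frac1{10},\frac1{10})$ and has $\psi'(0)=200$. Our $\zeta$ will be either
$\zeta_0(t-t_0)$, or its product with a translate of $\phi$ plus translates of
$\psi$, all terms having disjoint supports. Hence
$|\zeta|,|\zeta'|,|\zeta''|\le B_0$ for an absolute constant $B_0$. Since
$\det H=-1$, we have $f\in\F$ with $\mu=1/(B_0+101)$, $M=B_0$ and any
$L\ge B_0+101$. As $|g_0|=\sqrt{10001}\,t_0$, the value of $\Lambda_*$ determines
$t_0>0$. For $C_0$ large, the hypotheses give
\[
L\ge B_0+101,\qquad t_0\ge\max\{B_0,400\},\qquad ht_0\ge150\eps^2 .
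\]

Let $d_n=t_{n+1}-t_n$ and $\sigma_n=h\sum_{i\le n}\gamma^{n-i}|g_i|\ge|s_n|$. We
prove by induction that
\begin{equation}\label{eq:cone}
q_n:=d_n-\sigma_n/4\ge0 .
\end{equation}
Assume this for all indices below $n$. Then $t_0<\dots<t_n$ and
$|y_i|\le4(t_i-t_0)$ for $i\le n$. Hence
\begin{equation}\label{eq:gsize}
|g_i+100t_ie_1|\le5t_i,\qquad 95t_i\le|g_i|\le105t_i\qquad(i\le n).
\end{equation}
Call $i$ \emph{good} if $\zeta'(t_i)=200$. In that case $S_i=S_+$, and the first
component of $-S_ig_i$ is at least $94t_i\ge\frac34|g_i|$. With $q_{-1}=0$, it
follows that
\begin{equation}\label{eq:q}
q_i\ge\gamma q_{i-1}+\tfrac12h|g_i|\quad\text{for good }i,\qquad
q_i\ge\gamma q_{i-1}-\tfrac54h|g_i|\quad\text{for all }i .
\end{equation}
In particular \eqref{eq:cone} holds if $n$ is good.

\smallskip\noindent\textbf{(i) Short steps.}
Take $\zeta=\zeta_0(\cdot-t_0)$, and suppose that $d_i\le1$ for all $i<n$ and
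that $n$ is not good. Then $t_n\in(\bar t+199,\bar t+200)$ for some
$\bar t\ge t_0$ in $t_0+200\mathbb Z$. Let $m$ be the first index with
$t_m\ge\bar t$, so $t_m\le\bar t+1$.

We claim that $n-m\le1/(2\eps)$. Otherwise
$n-m\ge J:=\lfloor1/(2\eps)\rfloor+1$. For $0\le i<J$ we have $\gamma^i\ge1/2$,
so $\sigma_{m+i}\ge95ht_0(i+1)/2$. This gives
\[
t_n-t_m\ge\frac{95ht_0J^2}{16}\ge\frac{95ht_0}{64\eps^2}>200,
\]
a contradiction. Thus $\gamma^{n-m}\ge1/2$, and $\sigma_j\ge\sigma_i/2$ for
$m\le i\le j\le n$.

Among $m,\dots,n$, let the first $a$ indices be those with $t_i\le\bar t+199$.
They are good. Let $b$ be the number of remaining indices, and put
$\nu=\min\{1,2\sigma_{m+a-1}\}$. The first $a$ increments $d_i$ are at most $\nu$
and add up to more than $198$, so $a\nu\ge198$. The next $b-1$ are at least
$\nu/16$ and add up to less than $1$, so $b\le17/\nu\le a/10$. By
\eqref{eq:gsize}, $\Gamma\le|g_i|\le2\Gamma$ for $m\le i\le n$, where
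$\Gamma=95\bar t$. Iterating \eqref{eq:q} from $q_{m-1}\ge0$ gives
$q_n\ge h\Gamma(a/4-5b/2)\ge0$.

\smallskip\noindent\textbf{(ii) Long steps.}
Let $N$ be the first index with $d_N>1$, if there is one. By (i),
\eqref{eq:cone} holds up to $N$. Multiply $\zeta$ by $\phi(\cdot-t_N)$, which
does not change $x_0,\dots,x_{N+1}$. For $n=N+1,N+2,\dots$ in turn, add
$\psi(\cdot-t_n)$ to $\zeta$. This makes $n$ good, so \eqref{eq:cone} holds.
Since $1<\sigma_N\le105ht_N/\eps$, we have $h|g_n|\ge95ht_N\ge0.9\eps$. By
induction $\sigma_n=\gamma\sigma_{n-1}+h|g_n|\ge0.9$, and so $d_n>1/5$. The
supports are therefore disjoint, and no addition changes an earlier step.

\smallskip
Thus \eqref{eq:cone} and \eqref{eq:gsize} hold for all $n$. They give
$|g_n|\ge95t_0>|g_0|/2$ and $d_n\ge95ht_0/4$.
\end{proof}

\begin{corollary}[Optimality among constant parameters]\label{cor:constant}
Let $\kappa,\Lambda_*\ge C_0$. For every $h>0$ and $\gamma\in[0,1)$ there are
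$f\in\F$ and $x_0$ with $M|g_0|/\mu^2=\Lambda_*$ such that $|g_n|\le|g_0|/2$
implies $n\ge c(\Lambda_*+\sqrt{\kappa\Lambda_*})$, where $c>0$ is absolute.
\end{corollary}

\begin{proof}
By Proposition \ref{prop:diverge} we may assume $h\mu\Lambda_*<C_0\eps^2$. For
$f=\lambda(t^2-y^2)/2$ the iterates are $x_n=c_nx_0$, where
\[
c_{n+1}=(1+\gamma-h\lambda)c_n-\gamma c_{n-1},\qquad c_{-1}=c_0=1 .
\]
If $hL\ge4$, take $\lambda=L$. By induction
$|c_{n+1}|\ge(3-\gamma)|c_n|-\gamma|c_{n-1}|\ge|c_n|$, so the gradient is never
halved. If $hL<4$, take $\lambda=\mu$. As long as $c_n>0$, we have
$0\le c_n-c_{n+1}\le h\mu/\eps$. Halving thus needs at least $\eps/(2h\mu)$
steps, and
\[
\frac\eps{h\mu}\ge\frac{\eps^2}{h\mu}>\frac{\Lambda_*}{C_0},\qquad
\Big(\frac\eps{h\mu}\Big)^2>\frac{\Lambda_*}{C_0}\cdot\frac\kappa4 .\qedhere
\]
\end{proof}

\subsection{Arbitrary momentum sequences}

We now replace $\gamma$ in step $n$ of \eqref{eq:scheme} by any
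$\gamma_n\in[0,1]$. The sequence may be chosen with full knowledge of $f$, and
$\gamma_n=0$ is a restart.

\begin{proposition}[Optimality among momentum sequences]
\label{prop:anymomentum}
There are absolute constants $C_1,c>0$ such that, for $\kappa\ge C_1$, some
$f\in\F$ has the following property. Let $x_0$ satisfy $\Lambda_*\ge C_1$, let
$0<h\le4/L$, and let $\gamma_n\in[0,1]$ be arbitrary. If $|g_N|\le|g_0|/2$ and
$|s_n|\le\mu/M$ for all $n<N$, then
$N\ge c(\Lambda_*+\sqrt{\kappa\Lambda_*})$.
\end{proposition}

\begin{proof}
\textbf{(i) The function.}
Define a norm by $\rho(x)^2=\ip{H_0x}{QH_0x}$, where
\[
Q=\begin{pmatrix}1&0.04\\0.04&1\end{pmatrix},\qquad\text{so that}\qquad
-\sqrt{2501}\,S_+H_0Q=\begin{pmatrix}4997&149.96\\149.96&5\end{pmatrix}\succ0 .
\]
Then $\nabla\rho=H_0QH_0x/\rho$ has norm at most $103$, and there are constants
$0<\alpha_1\le1\le\alpha_2$ such that, for $x\ne0$,
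\[
\ip{\nabla\rho}{S_+H_0x}\le-2\alpha_1\rho,\qquad
|\nabla\rho|\,|H_0x|\le\alpha_2\rho/2 .
\]
Put $\eta=\alpha_1/(400\alpha_2)$. Fix a smooth $1$-periodic $\Phi$ with
$\Phi''=200$ on $[\eta,1-\eta]$. For a large constant $\ell$, let
\[
f(x)=\tfrac12\ip x{H_0x}+\Phi(\vartheta(x)),\qquad
\vartheta(t,y)=t+\ell\sin(y/\ell^2).
\]
Then $g-H_0x$ and the third derivatives of $f$ are bounded,
$|\nabla\vartheta|\le2$, and
$H=H_0+\Phi''(\vartheta)e_1e_1^\top+O(1/\ell)$. For large $\ell$, the Hessian is
thus bounded with $\det H\le-1/2$. Call $x$ \emph{good} if
$\dist(\vartheta(x),\mathbb Z)\ge\eta$. At good points $S=S_++O(1/\ell)$. So for
large $\ell$ and all sufficiently large $\rho(x)$,
\begin{equation}\label{eq:force}
0.9\rho\le|g|\le1.1\rho,\qquad
\ip{\nabla\rho}{Sg}\le
\begin{cases}-\alpha_1\rho&\text{if $x$ is good},\\
\alpha_2\rho&\text{always.}\end{cases}
\end{equation}

Let $\mathcal E=\{x:\dist(\vartheta(x),\mathbb Z)<5\eta\}$. We claim that, for
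large $\ell$,
\begin{equation}\label{eq:thin}
\text{$\mathcal E$ occupies at most the fraction $22\eta$ of any segment of
length at least $\ell^2$.}
\end{equation}
On a segment of length exactly $\ell^2$, parametrized by $u\in[0,1]$, we have
$\vartheta=\vartheta_0+a\ell^2u+\ell\sin(u_0+bu)$ with $a^2+b^2=1$. For each
integer $j\ne0$, the integral $\int_0^1e^{2\pi ij\vartheta}du$ tends to zero as
$\ell\to\infty$, uniformly over segments. If $|a|\ge1/2$, this follows by
integration by parts from $|\vartheta'|\ge\ell^2/2-\ell$ and
$|\vartheta''|\le\ell$. If $|a|<1/2$, then $|\vartheta''|\ge\frac34\sqrt\ell$
outside an interval of length $O(\ell^{-1/2})$, and we use van der Corput's bound
$|\int_Ie^{i\varphi}|\le8(\min_I|\varphi''|)^{-1/2}$
\cite[Chapter VIII]{Stein}. By Weyl's criterion, $\vartheta$ modulo $1$ becomes
uniformly distributed along any sequence of such segments with $\ell\to\infty$.
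So for large $\ell$ the fraction is at most $11\eta$ on all of them. Covering a
longer segment by such segments gives \eqref{eq:thin}.

Fix $\ell$. Then $f\in\F$ for absolute constants $\mu,M$ and all large $L$. We
enlarge $M$ so that $\mu/M\le\eta$. Put $\delta=\sqrt{\eta/8}$. Below, $U$ is a
large constant depending on those chosen so far, and $C_1$ is chosen last.

\smallskip\noindent\textbf{(ii) The inward speed.}
We may assume that $N$ is the first index with $|g_N|\le|g_0|/2$. Put
$\rho_n=\rho(x_n)$, $v_n=\rho_{n-1}-\rho_n$ and $v_0=0$. For $n\le N$ we have
$|v_n|\le103|r_n|\le1$. For large $C_1$, the number $\rho_0$ is large and
comparable to $\Lambda_*$. It follows that $\rho_n\ge\rho_0/3$ for $n\le N$,
that \eqref{eq:force} holds at these iterates, and that $\rho_N\le2\rho_0/3$.
Convexity of $\rho$ gives $v_{n+1}\le-\ip{\nabla\rho(x_n)}{s_n}$ and
$-\ip{\nabla\rho(x_n)}{r_n}\le v_n$. Hence
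\begin{equation}\label{eq:speed}
v_{n+1}\le\gamma_nv_n+h\rho_n\cdot
\begin{cases}-\alpha_1&\text{if $x_n$ is good},\\
\alpha_2&\text{always.}\end{cases}
\end{equation}
We show in (iii) that $z_n:=v_n/\sqrt{h\rho_n}\le4U$ for $n\le N$. This implies
$\sqrt{\rho_{n-1}}-\sqrt{\rho_n}\le2U\sqrt h$, and so
\[
N\ge\frac{1-\sqrt{2/3}}{2U}\sqrt{\frac{\rho_0}h} .
\]
Also $N\ge\rho_0/3$, since $|v_n|\le1$. As $h\le4/L$, these two bounds prove the
proposition.

\smallskip\noindent\textbf{(iii) The speed limit.}
Consider a maximal interval of indices in $[0,N]$ on which $z_n\ge U$. On it
$v_n>0$, so $\rho_n$ decreases, and $\sqrt{h\rho_n}\le1/U$ because $v_n\le1$.
Its first index $m$ is positive. From \eqref{eq:speed}, $z_{m-1}<U$ and
$\rho_{m-1}\le2\rho_m$ we get $z_m\le\sqrt2U+2\alpha_2/U\le2U$.

Now let $m$ be any index of the interval with $z_m\le2U$. Put
$w=\sqrt{h\rho_m}$ and $J=\lceil\delta/w\rceil$, so $\delta\le Jw\le2\delta$.
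For $j\le J$ with $m+j$ in the interval, \eqref{eq:speed} gives
\begin{equation}\label{eq:block}
v_{m+j}\le v_m+\alpha_2Jw^2\le3Uw,\qquad 0\le\rho_m-\rho_{m+j}\le6U\delta .
\end{equation}
For large $C_1$, this yields $\rho_{m+j}\ge\rho_m/2$ and $z_{m+j}\le4U$. We claim
that, if $m+J$ is in the interval, then
\begin{equation}\label{eq:brake}
v_{m+J}\le v_m-\alpha_1\delta w/4 .
\end{equation}
Together with \eqref{eq:block}, this gives $z_{m+J}\le z_m\le2U$ for large
$C_1$. The argument can then be repeated from $m+J$, which proves $z_n\le4U$
throughout.

If $\gamma_m\cdots\gamma_{m+J-1}\le1/2$, then \eqref{eq:speed} gives
$v_{m+J}\le v_m/2+2\alpha_2\delta w$, and \eqref{eq:brake} follows from
$v_m\ge Uw$. Otherwise, consider the collinear points
\[
\tilde x_0=x_m,\qquad
\tilde x_{j+1}=\tilde x_j+\gamma_m\cdots\gamma_{m+j}\,r_m\qquad(0\le j<J).
\]
Their spacings lie between $|r_m|/2$ and $|r_m|\le\eta$. They span a segment of
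length at most $J|r_m|$ and at least $J|r_m|/2\ge U\delta/206\ge\ell^2$. Since
$h|g_n|\le2w^2$ for $m\le n\le m+J$, we have
$|x_{m+j}-\tilde x_j|\le2J^2w^2\le\eta$. If $x_{m+j}$ is not good, the piece
$[\tilde x_j,\tilde x_{j+1}]$ therefore lies in $\mathcal E$. By
\eqref{eq:thin}, this happens for at most $44\eta J=0.11J\alpha_1/\alpha_2$
indices $j<J$. Summing \eqref{eq:speed}, with $\gamma_nv_n\le v_n$, we obtain
\[
v_{m+J}\le v_m+Jw^2\alpha_1\big(0.11-\tfrac12\cdot0.89\big)
\le v_m-\alpha_1\delta w/4 .
\]
This is \eqref{eq:brake}.
\end{proof}

\section{Conclusion and discussion}\label{sec:conclusion}

Accelerated convergence of the discrete MCSD does not require an initial point
close to the saddle. On a strict saddle region it is enough that
$(1-\gamma)^2/h$ dominate $\mu+MG/\mu$. For large $\kappa$ and $\Lambda$, this
damping is also necessary up to a constant. Adjusting it to the current gradient
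gives the count \eqref{eq:count}, whose global part is optimal in the two senses
of Section \ref{sec:sharp}. The term $\sqrt\kappa\log(G/\tol)$ is unchanged when
the eigenvectors are updated by a single Euler step.

Some questions remain open. The lower bounds concern the scheme
\eqref{eq:scheme}, not all saddle-search algorithms, and they do not cover
arbitrary sequences of step sizes. We do not know whether the term
$\kappa\Lambda$ in Proposition \ref{prop:onestep}(a) is sharp. The parameters
\eqref{eq:stage} require bounds for $\mu$, $L$ and $M$, and the numerical
constants have not been optimized. Finally, we have used the exponential map and
parallel transport. Other retractions and transports would require a substitute
for \eqref{eq:taylor}.

\end{document}
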